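# Random Permanent Stragglers in Smooth Convex Hierarchical Federated Learning: Minimax Error and Cold-Boot Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Hu, Xu and Xiong proposed to tolerate permanent stragglers in hierarchical federated learning by running a fully attended *cold boot* and then estimating the missing submissions from history. We determine, up to absolute constants, the smallest expected excess loss that can be guaranteed after such a cold boot. We assume smooth convex losses, exact first-order oracles and unrestricted dimension. The stragglers are uniformly random sets of edge servers and devices, at most half of each layer, which leave after $T_c$ global rounds. Suppose that $S$ of the $\nu$ members of one layer leave and that heterogeneity is unrestricted. As $T_c$ grows, the normalized minimax error passes through three regimes: $\sqrt S/(\nu T_c)$, then $S^{1/3}/(\nu T_c^{2/3})$, then $1/T_c^2$. The general formula covers both layers and every bound on heterogeneity at the optimum. The lower bound holds for randomized algorithms with any fixed number of edge aggregation rounds, even if the survivors' losses are disclosed in full after the cold boot. A regularized method that keeps one vector on the ledger attains it.

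## 1 Introduction

Hierarchical federated learning (HFL) places edge servers between the local devices and the global aggregation step [2]. In the blockchain-based framework of Wang et al. [1], the edge servers also maintain a shared ledger. Participants in both layers can become stragglers. The most harmful are *permanent* stragglers, which never return although their data remain part of the objective.

The HieAvg method of [1] begins with a cold boot of $T_c\ge2$ global rounds in which everybody submits. Afterwards it extrapolates the weights of each straggler from its history. The accompanying analysis gives an upper bound for this one method. It leaves open what the history is worth and how long the cold boot should be.

Other results do not settle these questions. Guarantees for stored or corrected updates require absent clients to return [3], [4]. The bias caused by a departure is analyzed in [5] for a particular averaging scheme. The minimax bounds of [6] allow an adversary to silence clients from the first round, so no history need exist. Round lower bounds [11], [13], [14] do not model a phase in which most participants continue indefinitely.

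We answer both questions for smooth convex losses and uniformly random stragglers, in the oracle model of Section 2. To our knowledge, no matching bounds were known that account for both the history and the continued work of the survivors. Our contributions are as follows.

- We prove a lower bound for every randomized algorithm. It depends on the cold-boot length, the heterogeneity and the number of stragglers in each layer. In high dimension, additional edge aggregation rounds cannot reduce it.
- We give a method that matches this bound, with no logarithmic loss in the error.
- We identify an intermediate regime in which the error decays as $T_c^{-2/3}$. For example, if one of $n$ devices leaves and heterogeneity is unrestricted, the normalized minimax error is $\Theta(\min\{n^{-1}T_c^{-2/3},T_c^{-2}\})$.
- For unrestricted heterogeneity, we derive up to constants the shortest cold boot that permits a prescribed final accuracy.

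Section 2 describes the model and Section 3 the method. Section 4 presents the two bounds, and Section 5 applies them to the cold boot. Section 6 reviews related work and Section 7 concludes. All proofs are in the appendices.

## 2 Hierarchical Federated Learning with Permanent Stragglers

In this section, we specify the admissible algorithms, the losses and the quantity to be determined. The symbols $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 2.1 System Overview

There are $N\ge2$ edge servers with $J\ge1$ devices each, and $n=NJ$. Device $u$ belongs to server $i(u)$ and has a loss $F_u:\mathbb R^d\to\mathbb R$. The objective is
$$F(w)=\frac1n\sum_u F_u(w).$$
An oracle call to device $u$ at any point $w$ returns $F_u(w)$ and $\nabla F_u(w)$. Training has three stages.

1. **Cold Boot.** There are $T_c\ge1$ global rounds. In each round, every edge server makes at most $Q$ calls to its own devices, where $Q\ge J$ is an arbitrary fixed integer. A call may depend on a shared random seed, on the ledger, and on the answers that this server has received in the current round. At the end of the round, all calls and answers are written to the ledger.
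2. **Departure.** A uniformly random set of $S_e\le N/2$ servers leaves. Independently, a uniformly random set of $S_d\le n/2$ devices leaves. Both sets are independent of the first stage, and $S_e+S_d\ge1$. Let $A$ and $B$ be the sets of remaining servers and devices. Device $u$ *survives* if $i(u)\in A$ and $u\in B$.
3. **Recovery.** The algorithm learns $A$ and $B$, runs any finite number of further rounds with the survivors, and outputs $\widehat w$.

Since $Q$ is arbitrary, the model includes any fixed number of local steps and edge aggregation rounds. It also includes every rule for predicting missing weights from history. It excludes methods that upload raw or coded data.

### 2.2 Assumptions

**Assumption 1 (Smoothness and convexity).** Each $F_u$ is convex and has an $L$-Lipschitz gradient. The objective $F$ has a minimizer $w^*$ with $\|w^*\|\le R$.

**Assumption 2 (Heterogeneity at the optimum).** For some $\zeta\in[0,\infty]$,
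$$\frac1n\sum_u\|\nabla F_u(w^*)\|^2\le\zeta^2 .$$

The choice $\zeta=\infty$ imposes no restriction. The algorithm knows $L$, $R$, $\zeta$ and the system parameters.

### 2.3 Minimax Error

We study
$$\mathcal E=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{losses}}\ \mathbb E\big[F(\widehat w)-F(w^*)\big],$$
where the expectation is over the seed and the departures. Define
$$\sigma=\min\Big\{\frac{\zeta}{LR},\frac1{T_c}\Big\},\qquad \psi(\nu,S)=\frac{\sigma\sqrt S}{\nu}+\frac{(\sigma^2S)^{1/3}}{\nu}+\frac{\sqrt S}{\nu^{3/2}},$$
and let $\Psi=\psi(N,S_e)+\psi(n,S_d)$. Theorems 1 and 2 together show that
$$\boxed{\ \mathcal E\asymp LR^2\min\{T_c^{-2},\ \Psi\}.\ }\tag{1}$$

Rescaling the argument and the value of the losses preserves both $\zeta/(LR)$ and $\mathcal E/(LR^2)$. We may therefore fix $L$ and $R$ at convenient values in each proof.

## 3 Regularized Aggregation Method

In this section, we describe a method that attains (1). It uses the cold boot to make the devices nearly agree at the optimum, and then trains the survivors with a ridge penalty.

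### 3.1 Cold Boot

The first $T_c-1$ rounds run accelerated gradient descent on $F$ from the origin. After $k$ steps, this method has excess loss at most $2LR^2/(k+1)^2$ [7, Theorem 4.4]; for $k=0$ the bound follows from smoothness. We thus obtain a point $y$ with
$$F(y)-F(w^*)\le 2LR^2/T_c^2.\tag{2}$$
In the last round, device $u$ stores
$$g_u=\begin{cases}\nabla F_u(y),&\zeta>LR/T_c,\\ 0,&\text{otherwise},\end{cases}$$
and the ledger stores $\bar g=\frac1n\sum_ug_u$. Write $D_u(w)=F_u(w)-\langle g_u,w\rangle$.

### 3.2 Recovery

Let $p_e=S_e/N$ and $p_d=S_d/n$, and define
$$W_u=\frac{\mathbf 1\{u\text{ survives}\}}{(1-p_e)(1-p_d)},\qquad H(w)=\langle\bar g,w\rangle+\frac1n\sum_uW_uD_u(w).$$
Then $0\le W_u\le4$, and $\mathbb E H(w)=F(w)$ for each fixed $w$. The survivors can evaluate $\nabla H$ in one global round. Their target is
$$\bar w=\arg\min_w\Big\{H(w)+\frac\lambda2\|w\|^2\Big\},\qquad\lambda=L\Psi.\tag{3}$$

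**Algorithm 1: Regularized Recovery**

1. Run the cold boot of Section 3.1.
2. If $\Psi\ge T_c^{-2}$, return $y$.
3. Otherwise, run $\lceil C\Psi^{-1/2}\log(2/\Psi)\rceil$ steps of accelerated gradient descent on (3) from the origin, and return the result.

The linear correction is the familiar control variate of SVRG and DANE [9], [10]. MimiC [4] uses a similar correction for dropouts. Our contribution to the method is the choice of $\lambda$ and the proof that the resulting error is optimal.

## 4 Analysis of the Minimax Error

In this section, we first bound the error of Algorithm 1. We then construct losses on which no algorithm does better.

### 4.1 Upper Bound

Take $L=R=1$, and put
$$\kappa_1=\frac{S_e}{N^2}+\frac{S_d}{n^2},\qquad\kappa_2=\frac{S_e}{N^3}+\frac{S_d}{n^3},\qquad V=\mathbb E\Big[\frac1n\sum_{u\text{ survives}}\|\nabla D_u(\bar w)\|^2\Big].$$
We need two lemmas.

**Lemma 1.** *Under Assumptions 1 and 2, $V\le24\sigma^2+\lambda/2$ and $\mathbb E\|\bar w\|^2\le C$.*

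**Lemma 2.** *Under Assumption 1,*
$$\mathbb E\big[F(\bar w)-H(\bar w)\big]\le\Big(\frac{32\kappa_1}{\lambda}+\frac{256\kappa_2}{\lambda^2}\Big)V.$$

Lemma 1 says that the survivors' corrected gradients are small. Lemma 2 bounds the cost of fitting the model to the survivors alone. Its second term comes from the curvature of the missing losses, and it produces the cube root in $\psi$.

**Theorem 1.** *In the model of Section 2, under Assumptions 1 and 2 and in every dimension, Algorithm 1 satisfies*
$$\mathbb E\big[F(\widehat w)-F(w^*)\big]\le C\,LR^2\min\{T_c^{-2},\Psi\}.$$
*It makes at most one oracle call per device in each global round.*

### 4.2 Construction of the Hard Losses

#### 4.2.1 A Least-Squares Example

The main obstruction appears in a small example. Let $J=1$, $S_e=1$ and $S_d=0$. Write $w=(\omega,z)$, where $\omega\in\mathbb R$ and $z\in\mathbb R^N$ has zero sum, and let
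$$F_j(\omega,z)=\tfrac12\big(z_j+\beta(1-\omega)\big)^2,\qquad\beta^2=\frac1{N(N-1)}.$$
The assumptions hold with $L=R=1$, $\zeta=0$ and $w^*=(1,0)$.

If server $s$ leaves, every surviving gradient lies in the hyperplane $\omega=\beta Nz_s$. Progress in $\omega$ therefore forces a displacement in exactly the coordinate that the straggler penalizes. The only point of this hyperplane that fits all survivors has $\omega=1/2$ and excess loss $1/(8(N-1))$.

This point is the limit of (3) as $\lambda\downarrow0$, whereas Theorem 1 guarantees $O(N^{-3/2})$. Thus the ridge penalty cannot be dropped. To obtain a bound for all algorithms, we hide copies of this example in a chain that the cold boot cannot traverse.

#### 4.2.2 The Hidden Chain

Split the servers into group 1 of size $N_1=\lceil N/2\rceil$ and group 2 of size $N_2=\lfloor N/2\rfloor$. Select a layer
$$(\nu,S)\in\{(N,S_e),(n,S_d)\}.$$
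The *units* are the servers of group 1 in the first case and the devices of group 1 in the second. Number them $1,\dots,h$, so that $\nu/2\le h\le\nu$. For a device $u$ of group 1, let $j(u)$ be its unit.

Fix parameters
$$0\le\tau\le\frac1{9T_c},\qquad0<\beta\le\frac1{9T_c},\qquad0<\theta\le\frac1{9T_c^{3/2}},\qquad\mu=\tau\beta.\tag{4}$$
Let $M=3T_c$, and let $G$ be the set of the $T_c$ odd integers in $(T_c,M]$. A point $v$ consists of

- scalars $x_1,\dots,x_{M-1}$, and
- for each $k\in G$, a scalar $\omega_k$ and a zero-sum vector $z_k\in\mathbb R^h$.

These points form a Euclidean space of dimension $d_0=M-1+T_ch$. Set $x_M=0$, and let $x_0$ be a constant to be chosen. For $1\le k\le M$, *link $k$* has the residuals
$$r_{k,j}(v)=\begin{cases}x_{k-1}-x_k+z_{k,j}-\beta\omega_k,&k\in G,\\ x_{k-1}-x_k,&k\notin G.\end{cases}$$

Let $\phi(r)=\frac12\max\{|r|-\theta,0\}^2$. A device $u$ of group $g\in\{1,2\}$ receives
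$$f_u(v)=\frac N{N_g}\sum_{k\equiv g\ (\mathrm{mod}\ 2)}\phi\big(r_{k,j(u)}(v)\big).$$
Even links do not depend on $j$, so $j(u)$ is immaterial in group 2.

Finally, let $U:\mathbb R^{d_0}\to\mathbb R^d$ be a linear isometry, let $q(w)=13\|w\|^2-325$, and define
$$F_u(w)=\max_{0\le\eta\le1}\Big\{(1-\eta)f_u(U^\top w)+\eta q(w)-\frac{\eta^2}2\Big\}+\frac\mu2\|w\|^2.\tag{5}$$
The maximum serves only to make distant queries uninformative.

### 4.3 Lower Bound

For a set $\mathcal S$ of $m\ge1$ units, define the linear form
$$\ell_{\mathcal S}(v)=\frac1{\sqrt{T_c}}\sum_{k\in G}\Big(\omega_k-\frac{\beta h}m\sum_{j\in\mathcal S}z_{k,j}\Big).$$
Call $w$ *$\mathcal S$-blind* if $\|w\|\ge19$ or $|\ell_{\mathcal S}(U^\top w)|\le1/4$. The next two lemmas show that blind points are poor, and that every algorithm is likely to output one.

**Lemma 3.** *There is an absolute constant $L_0\ge1$ with the following property. Under (4), one can choose $x_0$, independently of $U$, so that the losses (5) satisfy Assumptions 1 and 2 with $L=L_0$, $R=4$ and $\zeta=22\tau$. Moreover, every $\mathcal S$-blind point satisfies*
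$$F(w)-F(w^*)\ge\frac1{64}\min\Big\{\beta^2+\mu,\ \Big(\frac1h+\mu\Big)\frac m{\beta^2h^2}\Big\}-6T_c\theta^2.\tag{6}$$

**Lemma 4.** *Let $U$ be a uniformly random isometry, with*
$$d\ge d_0+C\big(n^2+\theta^{-2}\log(2T_cNQ)\big).$$
*Fix any algorithm, and any outcome of the departures for which the set $\mathcal S$ of units leaving in the selected layer is nonempty. Then $\widehat w$ is $\mathcal S$-blind with probability at least $1/2$ over $U$ and the seed. This holds even if the surviving losses are disclosed in full after the cold boot.*

Balancing the two terms of (6) gives the main result.

**Theorem 2.** *In the model of Section 2, let $d\ge\mathrm{poly}(n,T_c)\log(2Q)$, for a suitable fixed polynomial. For every randomized algorithm, there are losses satisfying Assumptions 1 and 2 for which*
$$\mathbb E\big[F(\widehat w)-F(w^*)\big]\ge c\,LR^2\min\{T_c^{-2},\Psi\}.$$
*This holds even if the surviving losses are disclosed in full after the cold boot.*

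The bound does not depend on $Q$, so more edge aggregation rounds cannot improve the order of the dimension-free error. The layer in which the failures occur does matter. Since $\psi(N,1)\ge\sqrt J\,\psi(n,J)$, one lost server contributes at least $\sqrt J$ times as much to $\Psi$ as $J$ scattered devices.

## 5 Optimization of the Cold Boot

Every cold-boot round must wait for the slowest participant. In this section, we determine what these rounds gain and how many are needed.

### 5.1 Three Regimes

**Corollary 1.** *Let $\zeta\ge LR$, and suppose that only one layer has stragglers, namely $S$ of its $\nu$ members. Then*
$$\frac{\mathcal E}{LR^2}\asymp\begin{cases}\dfrac{\sqrt S}{\nu\,T_c},&1\le T_c\le\sqrt S,\\[3mm]\dfrac{S^{1/3}}{\nu\,T_c^{2/3}},&\sqrt S\le T_c\le\nu^{3/4}S^{-1/4},\\[3mm]\dfrac1{T_c^2},&T_c\ge\nu^{3/4}S^{-1/4}.\end{cases}$$

In the first regime, the gains from history and from the survivors multiply. Take $S=\nu/2$, $\zeta=LR$ and $T_c\asymp\nu^{1/4}$. Stopping after the cold boot guarantees a normalized error of order $\nu^{-1/2}$, and so does training the survivors without history. Combining the two gives $\nu^{-3/4}$.

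In the second regime, the curvature of the missing losses dominates and the error falls more slowly. This regime is wide when the stragglers are a small fraction of their layer. In the third regime, recovery improves the guarantee (2) by at most a constant factor.

### 5.2 The Shortest Cold Boot

**Corollary 2.** *Let $\zeta\ge LR$ and $0<\varepsilon\le1$. The smallest $T_c$ for which $\mathcal E\le\varepsilon LR^2$ satisfies*
$$T_c^*\asymp1+\min\Big\{\frac1{\sqrt\varepsilon},\ \sum_{(\nu,S)}\sqrt S\Big(\frac1{\nu\varepsilon}+\frac1{(\nu\varepsilon)^{3/2}}\Big)\Big\},$$
*where the sum runs over the two layers.*

For smaller heterogeneity, (1) shows that $\Psi$ does not improve until $T_c$ exceeds $LR/\zeta$. Up to that length, one of two simple rules is optimal up to constants: stop after the cold boot, or discard it and train the survivors with a ridge penalty.

### 5.3 Comparison with HieAvg

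The global rule of HieAvg [1, Eq. (5)] multiplies a straggler's extrapolated weights by a geometrically decaying factor. It does not renormalize the other coefficients.

Suppose that all devices have the loss $\frac L2(w-R)^2$ on $\mathbb R$, and that a single server leaves. Use a fixed number of local steps per round and a vanishing learning rate, as in [1]. The extrapolated weights grow at most linearly, so their contribution tends to zero. The global weights then satisfy
$$w^t=\Big(1-\frac1N\Big)\big(a_tw^{t-1}+(1-a_t)R\big)+o(1),\qquad a_t\to1.$$
Hence $w^t\to0$, and the excess loss of the rule as written tends to $LR^2/2$. For the same parameters, (1) gives $\mathcal E\asymp LR^2\min\{T_c^{-2},N^{-3/2}\}$.

## 6 Related Work

Several methods replace a missing update by information from earlier rounds. Gu et al. [3] reuse the latest update, Rodio and Neglia [15] mix stale and fresh updates, and Sun et al. [4] correct the updates of the active clients. Their guarantees concern clients that return. Coded methods [22] transmit encoded data in advance and lie outside our model.

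The closest results on lasting absences are those of Ruan et al. [5] and Su et al. [6]. The former bound the bias of federated averaging after a departure. The latter determine minimax rates under adversarial unavailability for non-convex and strongly convex objectives. Neither gives the optimal error as a function of a fully attended phase. We take that phase, and the two layers of stragglers, from Wang et al. [1].

Our lower bound builds on Nesterov's chain [8], split between machines as by Arjevani and Shamir [11]. Flattening the links near zero and rotating them at random follows Woodworth and Srebro [12]. Comparison with a truncated run is standard in intermittent communication [13], including the recent work of Novoselov et al. [14]. Those arguments need part of the chain to remain undiscovered at the end, whereas our survivors may discover all of it. The additional ingredient here is the nearly degenerate simplex of Section 4.2.1, which ties progress to error on the missing losses.

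The upper bound uses algorithmic stability [16], in an on-average form for smooth losses related to that of Lei and Ying [17]. Exchanging observed and unobserved items comes from transductive stability [18]. Minimax bounds for transductive classification appear in [20].

When $S\asymp\nu$, the function $\psi$ reduces to $\sigma/\sqrt\nu+1/\nu$, the familiar form of optimistic rates [19]. The cube-root term matters only when the missing fraction is small. The harm of fitting exactly within the span of the observed data is also studied, in a different least-squares model, by Ranade and Sahai [21].

## 7 Conclusion

We determined, up to constants, the dimension-free minimax excess loss of smooth convex HFL when uniformly random servers and devices, at most half of each layer, leave after a cold boot. One stored gradient per device and a suitable ridge penalty attain it. No oracle-based use of history improves on this by more than a constant factor.

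The lower bound applies to any larger class of losses, but the upper bound uses convexity and exact gradients. Matching bounds for staggered departures, for stochastic gradients and for the gradient-norm criterion of [1] are not established here.

## Appendix A: Proofs for the Upper Bound

In all appendices we write $T=T_c$. We use the following standard facts [8]. A convex $1$-smooth function $f$ satisfies
$$\tfrac12\|\nabla f(w)-\nabla f(w')\|^2\le f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle\le\tfrac12\|w-w'\|^2.\tag{7}$$
Consequently,
$$\|\nabla f(w)-\nabla f(w')\|^2\le\langle\nabla f(w)-\nabla f(w'),w-w'\rangle.\tag{8}$$
A differentiable $\lambda$-strongly convex function $f$ satisfies
$$\|w-\arg\min f\|\le\|\nabla f(w)\|/\lambda.\tag{9}$$

In this appendix $L=R=1$, so $\lambda=\Psi$. The definition of $\psi$ gives
$$\sigma^2\kappa_1\le\lambda^2,\qquad\sigma^2\kappa_2\le\lambda^3,\qquad\kappa_2\le\lambda^2,\qquad\kappa_1\le\lambda.\tag{10}$$
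The last inequality uses $S/\nu^2\le\sqrt S/\nu^{3/2}$.

### A.1 Proof of Lemma 1

Let $a_u=\nabla D_u(w^*)$ and $\sigma_0^2=\frac1n\sum_u\|a_u\|^2$. If $\zeta\le1/T$, then $g_u=0$ and $\sigma_0\le\zeta=\sigma$. Otherwise, averaging (7) over the devices and using (2) gives
$$\sigma_0^2\le2\big(F(y)-F(w^*)\big)\le4/T^2.$$
In both cases $\sigma_0^2\le4\sigma^2$.

Since $\nabla F(w^*)=0$, the vector $\xi=\nabla H(w^*)$ equals $\frac1n\sum_u(W_u-1)a_u$ and has mean zero. Put
$$X_i=\frac{\mathbf 1\{i\in A\}}{1-p_e},\qquad Y_u=\frac{\mathbf 1\{u\in B\}}{1-p_d}.$$
The coordinates of $X$ are exchangeable, have variance $p_e/(1-p_e)$, and have a constant sum. Hence
$$\operatorname{Cov}(X)=\frac{p_e}{1-p_e}\cdot\frac N{N-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big)\preceq4p_eI.$$
In the same way, $\operatorname{Cov}(Y)\preceq4p_dI$.

Now write $W_u-1=(X_{i(u)}-1)+X_{i(u)}(Y_u-1)$. The second part has mean zero given $X$, and $\mathbb EX_i^2\le2$. Applying Jensen's inequality within each server for the first part, we obtain
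$$\mathbb E\|\xi\|^2\le\Big(\frac{4p_e}N+\frac{8p_d}n\Big)\sigma_0^2\le32\kappa_1\sigma^2.\tag{11}$$

Let $\Delta=\bar w-w^*$. By (8) and the identity $\nabla H(\bar w)=-\lambda\bar w$,
$$\begin{aligned}\frac1n\sum_uW_u\|\nabla D_u(\bar w)-a_u\|^2&\le\langle\nabla H(\bar w)-\xi,\Delta\rangle\\&=-\lambda\|\Delta\|^2-\langle\lambda w^*+\xi,\Delta\rangle\le\frac{\|\lambda w^*+\xi\|^2}{4\lambda}.\end{aligned}$$
Survivors have $W_u\ge1$, and $\mathbb EW_u=1$. Therefore, by (10) and (11),
$$V\le2\sigma_0^2+\frac{\lambda^2+\mathbb E\|\xi\|^2}{2\lambda}\le8\sigma^2+\frac\lambda2+16\sigma^2.$$

Finally, (9) gives $\|\Delta\|\le\|\lambda w^*+\xi\|/\lambda$. By (10) and (11), $\mathbb E\|\Delta\|^2\le33$, which bounds $\mathbb E\|\bar w\|^2$. ∎

### A.2 Proof of Lemma 2

**Coupling.** Given $(A,B)$, choose $i'\in A$ and $j'\in B$ uniformly and independently. Independently of all these variables, choose a uniform device $j$, and let $i=i(j)$. Put
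$$I_e=\mathbf 1\{i\notin A\},\qquad I_d=\mathbf 1\{j\notin B\}.$$
If $I_e=1$, obtain $A^+$ from $A$ by replacing $i'$ with $i$; otherwise let $A^+=A$. Obtain $B^+$ likewise, replacing $j'$ with $j$ if $I_d=1$.

Given $j$ and $(I_e,I_d)$, symmetry shows that $(A^+,B^+)$ is uniform among the pairs of the prescribed sizes under which $j$ survives. The law of $(I_e,I_d)$ does not depend on $j$. Thus $(I_e,I_d)$ is independent of $(j,A^+,B^+)$, and for every function $\Phi$,
$$\mathbb E\,\Phi(j,A^+,B^+)=\mathbb E\big[W_j\,\Phi(j,A,B)\big].\tag{12}$$

Let $\gamma_u=\mathbf 1\{u\text{ survives}\}\,\|\nabla D_u(\bar w)\|$, and let $\Gamma_k$ be the average of $\gamma_u$ over the devices of server $k$. A superscript $+$ denotes the same quantities for $(A^+,B^+)$. With $\delta=\|\bar w-\bar w^+\|$, equations (12) and (7) give
$$\mathbb E\big[F(\bar w)-H(\bar w)\big]=\mathbb E\big[D_j(\bar w)-D_j(\bar w^+)\big]\le\mathbb E\big[\gamma_j^+\delta+\delta^2/2\big].\tag{13}$$

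**Stability.** In (3), keep only the terms $W_uD_u$ of devices that survive under both pairs, with their weights unchanged. Let $\bar w^-$ minimize the resulting function.

The gradient of this function at $\bar w$ is minus the gradient of the deleted terms. The same holds at $\bar w^+$, with the terms deleted from the objective for $(A^+,B^+)$. Apply (9) at both points and use $W_u\le4$. The triangle inequality through $\bar w^-$ yields
$$\delta\le\frac4\lambda\Big(\frac{I_e}N(\Gamma_{i'}+\Gamma_i^+)+\frac{I_d}n(\gamma_{j'}+\gamma_j^+)\Big).\tag{14}$$

**Moments.** Given $(A,B,i',j')$, the indicators $I_e$ and $I_d$ have means $p_e$ and $p_d$. Since $|A|\ge N/2$ and $|B|\ge n/2$, Jensen's inequality gives
$$\mathbb E[I_e\Gamma_{i'}^2]\le2p_eV,\qquad\mathbb E[I_d\gamma_{j'}^2]\le2p_dV.$$
For either $I\in\{I_e,I_d\}$, independence and (12) give
$$\mathbb E[I(\Gamma_i^+)^2]\le4V\,\mathbb EI,\qquad\mathbb E[I(\gamma_j^+)^2]\le4V\,\mathbb EI.$$
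Combining these bounds with (14) and the Cauchy–Schwarz inequality, we get
$$\mathbb E[\gamma_j^+\delta]\le\frac{32\kappa_1V}\lambda,\qquad\mathbb E[\delta^2/2]\le\frac{256\kappa_2V}{\lambda^2}.$$
Substitution into (13) proves the lemma. ∎

### A.3 Proof of Theorem 1

If $\Psi\ge T^{-2}$, the claim follows from (2). Otherwise $\lambda<1$.

By (3), $H(\bar w)\le H(w^*)+\lambda/2$. Also $\mathbb EH(w^*)=F(w^*)$. Lemmas 1 and 2 and (10) therefore give
$$\mathbb E\big[F(\bar w)-F(w^*)\big]\le\frac\lambda2+C\Big(\frac{\kappa_1}\lambda+\frac{\kappa_2}{\lambda^2}\Big)(\sigma^2+\lambda)\le\Big(\frac12+4C\Big)\lambda.$$

The objective in (3) is $5$-smooth and $\lambda$-strongly convex. After $k$ steps from the origin, accelerated gradient descent has squared distance to $\bar w$ at most $(1+5/\lambda)e^{-k\sqrt{\lambda/5}}\|\bar w\|^2$ [8, Section 2.2]. Step 3 of Algorithm 1 thus ensures $\|\widehat w-\bar w\|^2\le\lambda\|\bar w\|^2$.

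By both inequalities in (7),
$$F(\widehat w)-F(w^*)\le2\big(F(\bar w)-F(w^*)\big)+\|\widehat w-\bar w\|^2.$$
Taking expectations and using Lemma 1 completes the proof. ∎

## Appendix B: Proofs for the Lower Bound

### B.1 Proof of Lemma 3

**The candidate minimizer.** Put $s=T^{-1/2}$. Starting from $x_M^*=0$ and $s_M=s$, define backwards
$$x_{k-1}^*=x_k^*+\theta+\big(\tau+\beta\mathbf 1\{k\in G\}\big)s_k,\qquad s_{k-1}=s_k+\beta x_{k-1}^*.$$
We claim that $0\le x_k^*\le5s/3$ and $s\le s_k\le2s$ for all $k$. If this holds for all indices above $k$, then (4) gives
$$x_k^*\le M\big(\theta+2(\tau+\beta)s\big)\le\frac{5s}3,\qquad s_k\le s+\beta M\cdot\frac{5s}3\le2s.$$
The lower bounds are immediate, so the claim follows by induction.

Choose $x_0=x_0^*\le2$. Let $v^*$ have the coordinates $x_k^*$, $\omega_k^*=s_k$ and $z_k^*=0$. It has fewer than $4T$ nonzero coordinates, each at most $2s$, so $\|v^*\|\le4$. Put $w^*=Uv^*$.

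**Convexity and smoothness.** The residuals of one device involve disjoint sets of coordinates, and their gradients have norm at most $2$. Since $N/N_g\le3$, the function $f_u$ is nonnegative, convex and $12$-smooth. Only link 1 has a nonzero residual at the origin, so $f_u(0)\le6$. It follows that
$$f_u(v)\le2f_u(0)+12\|v\|^2\le12+12\|v\|^2.$$

Abbreviate $f=f_u(U^\top\cdot)$. The maximum in (5) is a maximum of convex functions, so it is convex. It equals $f+\chi(q-f)$, where $\chi$ vanishes on $(-\infty,0]$ and $\chi'(t)=\min\{\max\{t,0\},1\}$. In particular:

- it is at least $f$ everywhere;
- it equals $f$ for $\|w\|\le5$, where $q\le0$;
- it equals $q-\frac12$ for $\|w\|^2\ge338$, where $q-f\ge1$.

Its gradient is $\nabla f+\chi'(q-f)(\nabla q-\nabla f)$. On the ball of radius $19$, the fields $\nabla f$ and $\nabla q$ are bounded and Lipschitz with absolute constants. Outside that ball, the gradient is $26w$. Hence $F_u$ is $L_0$-smooth for an absolute constant $L_0\ge1$.

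**Optimality and heterogeneity.** The average of the functions $f_u$ is
$$\bar f(v)=\sum_{k=1}^M\frac1h\sum_{j=1}^h\phi\big(r_{k,j}(v)\big).$$
At $v^*$, every residual of link $k$ equals $r_k^*=\theta+\tau s_k$, so $\phi'(r_k^*)=\tau s_k$. The derivatives of $\bar f+\frac\mu2\|\cdot\|^2$ at $v^*$ are as follows:

- in $x_k$, the derivative is $\tau(s_{k+1}-s_k)+\mu x_k^*=0$;
- in $\omega_k$, it is $-\beta\tau s_k+\mu s_k=0$;
- in $z_k$, it is the projection of a constant vector onto the zero-sum subspace, which is zero.

Since $\|w^*\|<5$, it follows that $w^*$ minimizes $F$.

Furthermore, $\|\nabla f_u(v^*)\|^2\le36\tau^2\sum_{k=1}^Ms_k^2\le432\tau^2$. Thus $\|\nabla F_u(w^*)\|\le21\tau+4\mu\le22\tau$.

**Growth around the minimizer.** We have $|\phi'(r)-r|\le\theta$. Hence (7) implies
$$\phi(r)-\phi(r^*)-\phi'(r^*)(r-r^*)\ge\tfrac12\big(\phi'(r)-\phi'(r^*)\big)^2\ge\tfrac14(r-r^*)^2-2\theta^2.$$

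Let $v=U^\top w$, and let $\bar r_k$ be the mean of $r_{k,j}(v)$ over $j$. Write $\|z\|^2=\sum_{k\in G}\|z_k\|^2$. The function $F$ is at least $\bar f(U^\top\cdot)+\frac\mu2\|\cdot\|^2$, with equality at their common minimizer $w^*$. Since each $z_k$ has zero sum,
$$F(w)-F(w^*)\ge\frac14\sum_k(\bar r_k-r_k^*)^2+\frac{\|z\|^2}{4h}+\frac\mu2\|w-w^*\|^2-6T\theta^2.$$

Put $\Omega=T^{-1/2}\sum_{k\in G}\omega_k$. Its value at $v^*$ satisfies $\Omega^*\ge1$. The differences $x_{k-1}-x_k$ telescope, so
$$\sum_k(\bar r_k-r_k^*)=-\beta\sqrt T\,(\Omega-\Omega^*).$$
By Cauchy–Schwarz,
$$\sum_k(\bar r_k-r_k^*)^2\ge\frac{\beta^2}3(\Omega-\Omega^*)^2,\qquad\|w-w^*\|^2\ge(\Omega-\Omega^*)^2+\|z\|^2.$$
Therefore
$$F(w)-F(w^*)\ge\frac{\beta^2+\mu}{12}(\Omega-\Omega^*)^2+\frac14\Big(\frac1h+\mu\Big)\|z\|^2-6T\theta^2.\tag{15}$$

**Blind points.** If $\|w\|\ge19$, then $F(w)\ge q(w)-\frac12>4000$, while $F(w^*)\le F(0)\le6$. So (6) holds.

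If $|\ell_{\mathcal S}(v)|\le1/4$, then Cauchy–Schwarz gives
$$\Omega\le\frac14+\frac{\beta h}{\sqrt m}\|z\|.$$
Thus either $\Omega\le1/2$ or $\|z\|\ge\sqrt m/(4\beta h)$. In both cases, (15) implies (6). ∎

### B.2 Proof of Lemma 4

Let $U_k$ be the image under $U$ of the coordinate vector of $x_k$. If $e$ is uniform on the unit sphere of $\mathbb R^p$ and $\|a\|\le1$, then [23]
$$\Pr\big(|\langle e,a\rangle|\ge\rho\big)\le2\exp(-p\rho^2/2),\qquad\mathbb E\langle e,a\rangle^2\le1/p.\tag{16}$$

**The cold boot.** Consider a virtual run with the same seed. In round $t$, calls are answered using (5) with all links $k>t$ deleted from $f_u$. No link of $G$ is used, because $t\le T$.

Fix a round $t$ and a server. Let $l=t$ if the server's links have the parity of $t$, and let $l=t-1$ otherwise. Its retained links have $k\le l$ and depend on $U$ only through $U_1,\dots,U_l$. By induction on the rounds, the virtual ledger after round $t-1$ is determined by the seed and $U_1,\dots,U_{t-1}$. Hence all virtual calls and answers of this server in round $t$ are determined by the seed and $U_1,\dots,U_l$, which also continues the induction.

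The server's deleted links have $k\ge l+2$. At a query $w$, each of their residuals has the form $\langle Ua,w\rangle$. Here $0<\|a\|\le2$, and $a$ is orthogonal to the coordinates $x_1,\dots,x_l$. Given the seed and $U_1,\dots,U_l$, the vector $Ua/\|a\|$ is uniform on the unit sphere of a space of dimension $d-l$.

By (16) and a union bound, the probability that some virtual query of norm below $19$ has a deleted residual of magnitude at least $\theta$ is at most
$$6T^2NQ\exp\Big(-\frac{(d-T)\theta^2}{2\cdot38^2}\Big)\le\frac14.$$

Outside this event, the true and virtual losses agree in a neighborhood of every virtual query. For queries of norm below $19$, the deleted terms vanish there. For the other queries, both losses equal $q-\frac12+\frac\mu2\|\cdot\|^2$. By induction over the calls, the true and virtual ledgers then coincide.

**The recovery.** Write $\ell_{\mathcal S}=\langle b,\cdot\rangle$. Then
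$$0<\|b\|^2\le1+\beta^2h^2/m\le1+n^2,$$
and $b$ is orthogonal to every coordinate $x_k$.

For $k\in G$ and $j\notin\mathcal S$, the $(\omega_k,z_k)$-component of $\nabla r_{k,j}$ is $(-\beta,\ e_j-\mathbf 1/h)$, where $e_j$ is the $j$th coordinate vector. Therefore
$$\langle b,\nabla r_{k,j}\rangle=\frac1{\sqrt T}\Big(-\beta+\frac{\beta h}m\cdot\frac mh\Big)=0.$$
It follows that every surviving loss, and also the virtual ledger, depends on $U$ only through its restriction to $b^\perp$.

Let $\widetilde w$ be the output computed from the seed, the departures, the virtual ledger and the complete surviving losses. If the algorithm is undefined on this input, set $\widetilde w=0$. Condition on the seed and on the restriction of $U$ to $b^\perp$. Then $\widetilde w$ is fixed, while $Ub/\|b\|$ is uniform on the unit sphere of a space of dimension $d-d_0+1$. By (16) and Markov's inequality,
$$\Pr(\widetilde w\text{ is not }\mathcal S\text{-blind})\le\frac{16\cdot19^2\,(1+n^2)}{d-d_0+1}\le\frac14.$$
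Since $\widehat w=\widetilde w$ with probability at least $3/4$, the lemma follows. ∎

### B.3 Proof of Theorem 2

Normalize to $L=L_0$ and $R=4$. Select the layer $(\nu,S)$ with the larger value of $\psi$, so that $S\ge1$. Put
$$\epsilon=\min\{T^{-2},\ \psi(\nu,S)/3\}\ge\tfrac16\min\{T^{-2},\Psi\}.$$
Let $\alpha>0$ solve $\alpha(\sigma+\alpha)=\epsilon$, and choose
$$\tau=\sigma/9,\qquad\beta=\alpha/9,\qquad\theta=10^{-3}\sqrt{\epsilon/T}.$$

Since $\sigma\le1/T$ and $\alpha\le\sqrt\epsilon\le1/T$, condition (4) holds. Also $22\tau\le\sigma LR\le\zeta$, so Lemma 3 shows that the losses are admissible. Because $\epsilon\ge\min\{T^{-2},n^{-3/2}/3\}$, the dimension required by Lemma 4 is at most $\mathrm{poly}(n,T)\log(2Q)$.

The number $m$ of departing units satisfies $m\le S$ and $\mathbb Em=Sh/\nu\ge S/2$. Hence $\Pr(m\ge S/4)\ge1/3$. We bound the two terms of (6) on this event.

The first term is $\beta^2+\mu=\epsilon/81$. For the second, we use $h\le\nu$ and $1/\alpha\ge\max\{\sigma/\epsilon,\epsilon^{-1/2}\}$ to get
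$$\Big(\frac1h+\mu\Big)\frac m{\beta^2h^2}\ge\frac14\Big(\frac{\sigma S}{\alpha\nu^2}+\frac S{\alpha^2\nu^3}\Big)\ge\frac14\max\Big\{\frac{\sigma^2S}{\nu^2\epsilon},\ \frac{\sigma^2S}{\nu^3\epsilon^2},\ \frac S{\nu^3\epsilon}\Big\}.$$
At least one of the three summands of $\psi(\nu,S)$ is at least $\epsilon$. The corresponding entry of the maximum is then at least $\epsilon$ as well. So the second term is at least $\epsilon/4$.

Draw $U$ uniformly, independently of the seed and the departures. By Lemmas 3 and 4, with probability at least $1/6$,
$$F(\widehat w)-F(w^*)\ge\frac\epsilon{64\cdot81}-6\cdot10^{-6}\epsilon\ge10^{-4}\epsilon.$$
The excess loss is nonnegative, so its expectation is at least $10^{-4}\epsilon/6$. Some fixed $U$ therefore gives at least this expectation over the seed and the departures. Rescaling proves the theorem. ∎

## Appendix C: Proofs of the Corollaries

If $\zeta\ge LR$, then $\sigma=1/T$. For a layer with $S\ge1$, the three summands of $\psi$ are
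$$\psi_1=\frac{\sqrt S}{\nu T},\qquad\psi_2=\frac{S^{1/3}}{\nu T^{2/3}},\qquad\psi_3=\frac{\sqrt S}{\nu^{3/2}}.$$
We have $\psi_1\ge\psi_2$ exactly when $T\le\sqrt S$. Each of the inequalities $\psi_3\le\psi_2$ and $\psi_2\le T^{-2}$ holds exactly when $T\le\nu^{3/4}S^{-1/4}$. This threshold is at least $\sqrt S$, and $\psi_1\le T^{-2}$ for $T\le\sqrt S$. Together with (1), these facts prove Corollary 1.

The same comparisons show that $\psi_3$ may be omitted from (1) in each layer. Thus
$$\frac{\mathcal E}{LR^2}\asymp\min\Big\{T^{-2},\ \max_{(\nu,S)}\max\{\psi_1,\psi_2\}\Big\}.$$
The right side is at most $\varepsilon$ exactly when
$$T\ge\min\Big\{\varepsilon^{-1/2},\ \max_{(\nu,S)}\sqrt S\,\max\big\{(\nu\varepsilon)^{-1},(\nu\varepsilon)^{-3/2}\big\}\Big\}.$$
Multiplying $\varepsilon$ by a constant changes this threshold by at most a constant factor, and so does replacing the maxima by sums. Since $T$ is a positive integer, Corollary 2 follows. ∎
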